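\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\tu{\overline{\tau}}
\def\tl{\underline{\tau}}
\def\kb{\bar{k}}
\def\eps{\varepsilon}
\def\op{{\rm op}}
\def\sign{\operatorname{sign}}
\def\lmax{\lambda_{\max}}

\title{Identifying overlapping latent variables of unknown connectivity in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When some variables of a Gaussian graphical model are hidden, and these are independent given the observed ones, the marginal precision matrix is a sparse matrix minus one sparse rank-one term per hidden variable. Vinyes and Obozinski proved that a convex program separates all these terms if the hidden variables act on disjoint groups of the same known size $k$ and the graph on the $p$ observed variables has degree at most $\sqrt k/7$. There are then at most $p/k$ hidden variables.

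We replace these hypotheses by one deterministic condition on the local density of the graph. The same program then recovers on the order of $p^2/k^2$ overlapping hidden variables, possibly many more than $p$, together with an arbitrary observed graph of degree proportional to $k$. The guarantee is uniform over the signs and strengths of the interactions, and this number of hidden variables is optimal up to a constant. For groups of unknown and arbitrarily different sizes, possibly nested, we analyze the program that gives weight $j^\beta$ to factors of size $j$. We find its sharp threshold: each squared loading must exceed $\beta$ times the average in its group. We also show that the groups are recovered exactly under entrywise noise proportional to the signal.
\end{abstract}

\section{Introduction}

The graph of a Gaussian model can be read from the zeros of its precision matrix, provided that every variable is measured. A hidden variable leaves a clique on its neighbors, and these edges are easily mistaken for direct interactions. Sparse plus low-rank decompositions \cite{CPW} remove the joint effect of a few hidden variables, but do not tell which observed variables each of them affects.

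To recover this information, Vinyes and Obozinski \cite{VO} penalize the second component by a gauge whose atoms are sparse rank-one matrices. Their main theorem \cite[Theorem 2]{VO} gives exact recovery when the neighborhoods of the hidden variables are disjoint and have a common known size $k$. Overlaps and unequal sizes appear only in their experiments, and they leave the analysis of unequal sizes open.

In this work, we show that what matters is a local quantity: the density, within small sets of observed variables, of the edges that compete with a hidden variable. This gives the following improvements.
\begin{itemize}
\item \emph{Overlap.} Theorem~\ref{th:equal} contains the theorem of \cite{VO} and raises the number of recoverable hidden variables from $p/k$ to order $p^2/k^2$. The observed graph can be any graph of degree $ck$, to which a random graph of degree about $cp$ can be added. The order $p^2/k^2$ is optimal (Proposition~\ref{pr:limits}).
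\item \emph{Unknown sizes.} Theorem~\ref{th:sizes} covers the weighted gauge proposed in \cite{VO}, with no restriction on the ratio between the sizes. Its condition on the loadings is sharp.
\item \emph{Noise.} Theorem~\ref{th:noise} recovers all neighborhoods exactly from a perturbed matrix, and hence from a finite sample.
\end{itemize}

Section~\ref{s:rel} discusses earlier work. Sections~\ref{s:model} and~\ref{s:convex} set up the model and the convex programs. The theorems are stated in Section~\ref{s:id} and proved in Section~\ref{s:proofs}. Section~\ref{s:ex} gives examples and converses. Lemmas and propositions are proved in the appendix.

\section{Related Work}\label{s:rel}

Deterministic conditions for splitting a matrix into a sparse part $S^*$ and a low-rank part $L^*$ were introduced by Chandrasekaran et al.\ \cite{CSPW} and improved by Hsu, Kakade and Zhang \cite{HKZ}. Let $k_0$ be the largest number of nonzeros in a row of $S^*$, and let $\Pi$ project onto the range of $L^*$. For symmetric matrices, \cite[Theorem 2]{HKZ} gives exact recovery by the $\ell_1$ plus trace norm program when $k_0\max_a\Pi_{aa}\le1/15$. The gauge of \cite{VO} equals the trace norm wherever it is finite. For \emph{disjoint} neighborhoods, a degree linear in $k$ therefore already follows from \cite{HKZ}, even without a lower bound on the loadings, and we do not claim that case as new. However, $\max_a\Pi_{aa}\ge{\rm rank}(L^*)/p$. When $k_0$ is of order $k$, conditions of this kind thus confine the rank to $O(p/k)$.

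The gauge itself is due to Richard, Obozinski and Vert \cite{ROV}. Its domain is the cone of matrices of factor width at most $k$ \cite{BCPT,JMP}. Sparse loadings have been identified from second moments under expansion conditions, for linearly independent factors \cite{AHJK}, and under matching conditions, for a given graph and diagonal noise \cite{SKPD}. Here the graph is unknown, the factors may be linearly dependent, and $S^*$ is not diagonal.

The unweighted analogue of our problem is the search for overlapping communities \cite{AGSS,BBBCT,GRS}. Condition (D.1) below is a weighted form of the gap assumptions of \cite{AGSS,BBBCT}, whose sampling argument we reuse in Proposition~\ref{pr:alg}. We also borrow the dual certificate framework of \cite{CSPW,VO}, the entrywise contraction of \cite{HKZ}, the use of Brouwer's theorem to build a primal-dual witness \cite{RWRY}, and the separate treatment of near and far atoms \cite{CF}.

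\subsection*{Notations}
We write $[p]=\{1,\dots,p\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $\|x\|$ is the Euclidean norm and $\|x\|_0$ is the size of the support. Subscripts $x_J$ and $X_{IJ}$ denote restrictions, padded with zeros when convenient. We use two standard facts freely. If $|X|\le Y$ entrywise, then $\|X\|_\op\le\|Y\|_\op$. If all row and column sums of $|X|$ are at most $t$, then $\|X\|_\op\le t$.

\section{Gaussian Graphical Models with Latent Variables}\label{s:model}

Let $K$ be the precision matrix of a centered Gaussian vector with $p$ observed coordinates $O$ and $r$ hidden coordinates $H$, and assume that $K_{HH}$ is diagonal. By the Schur complement formula, $M:=-\Sigma_{OO}^{-1}$ satisfies
\[
M=S^*+L^*,\qquad S^*=-K_{OO},\qquad L^*=\sum_{i=1}^r s_i\,u^i{u^i}^\top .
\]
Here $s_i>0$, and the unit vector $u^i$ of \emph{loadings} is proportional to column $i$ of $K_{OH}$. Its support $I_i$, which we call a \emph{block}, is the neighborhood of hidden variable $i$. We write $k_i=|I_i|$ and let $E\subset[p]^2$ be the support of $S^*$. The \emph{degree} of $S^*$ is the largest number of nonzeros in a row.

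\begin{assumption}\label{as}
We have $k\le k_i\le\kb$ for all $i$, and there are $0<\tl\le1\le\tu$ such that $\tl/k_i\le(u^i_a)^2\le\tu/k_i$ for all $a\in I_i$.
\end{assumption}

\section{Convex Formulation}\label{s:convex}

Fix $0\le\beta<1$, put $w_j=(j/k)^\beta$, and define
\[
\Omega_w(L)=\min\Big\{\sum_l w_{\|x_l\|_0}\|x_l\|^2\ :\ L=\sum_l x_lx_l^\top,\ \ 1\le\|x_l\|_0\le\kb\Big\},
\]
with value $+\infty$ if there is no such decomposition. We consider two cases.
\begin{itemize}
\item If $\beta=0$, we always take $\kb=k$. Then $\Omega_w$ is the gauge $\Omega$ of the main theorem of \cite{VO}.
\item If $\beta>0$, any $\kb\le p$ is allowed. For $\kb=p$ we obtain the weighted gauge of \cite{VO}, whose experiments use $\beta=1/2$. The factor $k^{-\beta}$ only rescales the regularization parameter.
\end{itemize}
The decomposition problem is
\begin{equation}\label{pb}
\min_{S,L}\ \gamma\|S\|_1+\Omega_w(L)\quad\text{s.t.}\quad S+L=M.
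\end{equation}
We say that \emph{recovery is exact} if $(S^*,L^*)$ is its only solution and every optimal decomposition of $L^*$ becomes $\sum_is_iu^i{u^i}^\top$ once proportional terms are merged. When only an estimate $\hat M$ is available, we use
\begin{equation}\label{pbn}
\min_{S,L}\ \frac1{2\lambda}\|\hat M-S-L\|_F^2+\gamma\|S\|_1+\Omega_w(L).
\end{equation}

\section{Identifiability of $S^*$ and of overlapping factors of $L^*$}\label{s:id}

Put $\omega_i=w_{k_i}$ and $\rho_i=\omega_i/k_i\le1/k$. We weight the edges of the marginal graph by
\[
W_{ab}=\begin{cases}1/k&\text{if }(a,b)\in E,\\[2pt] \min\big(1/k,\ \sum_{i:\,a,b\in I_i}\rho_i\big)&\text{otherwise.}\end{cases}
\]
Let $W^{(i)}$ be defined in the same way with block $i$ left out. When all blocks have size $k$, the matrix $kW$ is just the indicator of $E\cup\bigcup_iI_i\times I_i$.

\begin{definition}
The model has \emph{local density} at most $\eps$ if the following hold.
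\begin{description}
\item[(D.1)] For all $i\in[r]$ and $a\in[p]$, $\ \sum_{b\in I_i}W^{(i)}_{ab}\le\eps\,\omega_i$.
\item[(D.2)] For every $J\subset[p]$ with $1\le|J|\le\kb$, there are pairwise disjoint, possibly empty, sets $J_i\subset J\cap I_i$ such that $\|W^J\|_\op\le\eps\,w_{|J|}$. Here $W^J$ is the $J\times J$ matrix equal to $W^{(i)}$ on each $J_i\times J_i$ and to $W$ elsewhere.
\end{description}
\end{definition}

For equal sizes, (D.1) says that after hidden variable $i$ is deleted, no vertex is adjacent to more than a fraction $\eps$ of $I_i$. Condition (D.2) says that the only dense parts of a small set are pieces of blocks. Both involve only the graph, and neither bounds the degree of $S^*$ or the number of blocks through a vertex.

\begin{theorem}[overlapping blocks of equal size]\label{th:equal}
Let $\beta=0$. Suppose that Assumption~\ref{as} holds and that the local density is at most $\eps$. Then recovery is exact for every $\gamma>0$ such that
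\begin{equation}\label{gam}
\gamma k\,(1-6\tu\eps)>\tu\qquad\text{and}\qquad16\,\tu\,\gamma k\,\eps\le\tl .
\end{equation}
Such values of $\gamma$ exist whenever $22\,\tu^2\eps<\tl$.
\end{theorem}

This contains \cite[Theorem 2]{VO}. For disjoint blocks and degree $k_0\ge1$, we can take $\eps=k_0/k$ and $J_i=J\cap I_i$. That theorem uses $\gamma=\mu\tu/k$ with $\mu=(1-3k_0\sqrt{2\tu/k})^{-1}$, and its hypotheses imply $2\tu<k$ and $16\mu\tu^2k_0/k<\tl$. These give the two inequalities in \eqref{gam}. Combining Theorem~\ref{th:equal} with Proposition~\ref{pr:random} below shows how much further it reaches.

\begin{corollary}\label{cor}
For all $\tl,\tu$ there is $c>0$ with the following property. Let $\log^6p\le k\le p/\log^5p$. Draw independently $r\le cp^2/k^2$ uniform blocks of size $k$ and an Erd\H os--R\'enyi graph $G$ with edge probability $c$. With probability tending to one as $p\to\infty$, recovery with $\beta=0$ and $\gamma=2\tu/k$ is exact \emph{simultaneously} for all $s_i>0$, all loadings satisfying Assumption~\ref{as}, and all $S^*$ with at most $ck$ nonzeros per row outside $G$.
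\end{corollary}

\begin{theorem}[overlapping blocks of unknown sizes]\label{th:sizes}
Suppose that Assumption~\ref{as} holds with $\tl>\beta$. There are $A,\eps_0>0$, depending only on $(\beta,\tl,\tu)$, such that recovery with $\gamma=A/k$ is exact whenever the local density is at most $\eps_0$.
\end{theorem}

The constants do not depend on $p$, $r$ or $\kb/k$. The conclusion is false for $\tl<\beta$, even for one block (Proposition~\ref{pr:limits}). For the square-root weights of \cite{VO}, the threshold is therefore $\tl=1/2$.

\begin{theorem}[noisy input]\label{th:noise}
Suppose that Assumption~\ref{as} holds and that $\beta<\tl/(2\tu^2)$. There are $A,\eps_0>0$, depending only on $(\beta,\tl,\tu)$, with the following property. Let the local density be at most $\eps_0$, let $\gamma=A/k$, and let $\hat M=M+N$ with $N$ symmetric. If $\lambda>0$ satisfies
\[
\|N\|_\infty\le\eps_0\lambda\,w_{\kb}/\kb\qquad\text{and}\qquad\lambda\omega_i\le\eps_0s_i\quad\text{for all }i,
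\]
then \eqref{pbn} has a unique solution $(\hat S,\hat L)$. Up to merging, $\hat L$ has a unique optimal decomposition $\sum_{i=1}^r\hat L^i$ into rank-one terms, and $\hat L^i$ has support exactly $I_i\times I_i$. Moreover,
\[
\|\hat L^i-s_iu^i{u^i}^\top\|_\infty\le A\lambda\rho_i,\qquad|\hat S_{ab}-S^*_{ab}|\le\big(2+|\{i:a,b\in I_i\}|\big)\lambda\gamma .
\]
\end{theorem}

For $\beta=0$, a valid $\lambda$ exists as soon as $\|N\|_\infty\le\eps_0^2\min_is_i/k$. This order is optimal, since noise of size $\tu s_i/k$ can erase block $i$.

Given $n\ge2p$ samples, take $\hat M=-\frac{n-p+1}{n}\hat\Sigma_{OO}^{-1}$. For fixed $x\neq0$, the ratio $x^\top Mx/x^\top\hat Mx$ is distributed as $\chi^2_{n-p+1}/(n-p+1)$ \cite[Theorem 3.2.12]{Mu}. A union bound over $x=e_a\pm e_b$ gives $\|N\|_\infty=O(\|M\|_\infty\sqrt{\log p/n})$ with probability tending to one. For $\beta=0$, all blocks are thus recovered from $2p+O\big((k\|M\|_\infty/\min_is_i)^2\log p\big)$ samples.

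\subsection{An informal motivation for the local analysis}

A dual certificate for the trace norm must have every $u^i$ as an eigenvector with eigenvalue one, which forces it to be the identity once the $u^i$ span $\mathbb R^p$. For $\Omega_w$, the vector $u^i$ only has to be an eigenvector of the submatrix indexed by $I_i$. By (D.1), most entries of this submatrix are barely affected by the other blocks, so we can adjust them to this end. By (D.2), a competing atom must then have nearly the same support as some block, and a perturbation argument excludes it.

\subsection{First order optimality conditions}

\begin{proposition}\label{pr:cert}
Recovery is exact, with or without Assumption~\ref{as}, if some symmetric matrix $Q$ satisfies:
\begin{description}
\item[(S)] $\|Q\|_\infty\le\gamma$, and $Q=\gamma\sign(S^*)$ on the support of $S^*$;
\item[(L)] $x^\top Qx\le w_{\|x\|_0}\|x\|^2$ whenever $1\le\|x\|_0\le\kb$, with equality exactly for the multiples of the $u^i$;
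\item[(T)] the restrictions of the matrices $u^i{u^i}^\top$ to $F=\{(a,b):|Q_{ab}|<\gamma\}$ are linearly independent.
\end{description}
\end{proposition}

The first lemma checks (L) for supports close to a block.

\begin{lemma}\label{le:near}
Let $u$ be a unit vector with support $I$ of size $\kappa$, and $u_a^2\ge\tau/\kappa$ on $I$. For a set $J$, put $y=|I\setminus J|/\kappa$ and $y'=|J\setminus I|/\kappa$. Let $Q$ be symmetric, with
\[
(Qu)_a=u_a\ \ (a\in I),\qquad|(Qu)_a|\le\zeta/\sqrt\kappa\ \ (a\notin I),
\]
and $h^\top Qh\le\theta\|h\|^2$ for all $h\perp u$ supported in $I\cup J$. If $\sigma>\theta$ and
\begin{equation}\label{near}
\sigma-1+(\sigma-\theta)\,\tau y-\frac{\zeta^2y'}{\sigma-\theta}>0,
\end{equation}
then $\lmax(Q_{JJ})<\sigma$. If $\theta<1$, the top eigenvalue of $Q_{II}$ is $1$ and it is simple.
\end{lemma}

The second lemma supplies the model for $Q$ on one block. The obvious choice $uu^\top$ can violate (L) on the set where $u$ is largest. Subtracting a suitable positive semidefinite matrix is what lets us reach the threshold $\tl>\beta$.

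\begin{lemma}\label{le:temp}
Let $0<\beta'<\tl$. There is $A_0=A_0(\beta',\tl,\tu)$ with the following property. Let $u$ be a unit vector with support $I$ of size $\kappa$ and $\tl\le\kappa u_a^2\le\tu$ on $I$. Then there is $Z\succeq0$, supported on $I\times I$, such that $Zu=0$ and $P=uu^\top-Z$ satisfies
\[
\|P\|_\infty\le A_0/\kappa,\qquad\lmax(P_{JJ})\le(|J|/\kappa)^{\beta'}\quad\text{for all nonempty }J\subset I.
\]
If $\beta'\le\tl/(2\tu^2)$, one can take $Z=0$.
\end{lemma}

\section{Proofs of main theorems}\label{s:proofs}

\subsection{Proof of Theorem~\ref{th:equal}}

The inequalities \eqref{gam} are compatible when $16\tu^2\eps<\tl(1-6\tu\eps)$, which follows from $22\tu^2\eps<\tl$. Put $\delta=\gamma k\eps$ and $Y=\gamma\sign(S^*)$. By \eqref{gam},
\[
\tu\eps\le\delta\le\tl/(16\tu)\le1/16 .
\]

\emph{Construction.} Fix $i$ and write $u=u^i$. Let $B_i$ be the set of pairs in $I_i\times I_i$ where $W^{(i)}\ne0$. By (D.1) it has at most $\eps k$ elements in each row. For a symmetric $Z$ supported on $B_i$, let
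\[
\mathcal P(Z)=Z-({\rm Id}-uu^\top)Z({\rm Id}-uu^\top)=uu^\top Z+Zuu^\top-(u^\top Zu)\,uu^\top .
\]
We have $\|Z\|_\op\le\eps k\|Z\|_\infty$, and each of the last three terms has entries at most $\tu\eps\|Z\|_\infty$. Hence $Z\mapsto(Y-uu^\top+\mathcal P(Z))_{B_i}$ is a contraction. Its fixed point satisfies
\[
\|Z\|_\infty\le\frac{\gamma+\tu/k}{1-3\tu\eps}\le2\gamma .
\]
The matrix $Q^i=uu^\top+Z-\mathcal P(Z)$ equals $Y$ on $B_i$, and
\[
Q^iu=u,\qquad\|Q^i-uu^\top\|_\op\le2\delta,\qquad|Q^i_{ab}|\le(1+6\delta)\,\tu/k<\gamma\ \text{ outside }B_i .
\]
Set $Q=Q^i$ on each $I_i\times I_i$, and $Q=Y$ elsewhere. This is consistent, because a pair shared by blocks $i$ and $j$ lies in $B_i\cap B_j$. Condition (S) holds. So does (T): the nonempty set $(I_i\times I_i)\setminus B_i$ lies in $F$ and is covered by no other block.

\emph{Far supports.} For (L) it suffices to consider sets $J$ of size $k$. Take the sets $J_i$ of (D.2). Outside $\bigcup_iJ_i\times J_i$ we have $|Q_{JJ}|\le\gamma kW^J$. Therefore
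\[
\lmax(Q_{JJ})\le\max_i\|u^i_J\|^2+3\delta .
\]
Suppose that $\lmax(Q_{JJ})\ge1$, and let $u=u^i$ and $I=I_i$ attain the maximum. With $y=y'$ as in Lemma~\ref{le:near}, we get $\tl y\le3\delta$, and so $\tu y\le3/16$.

\emph{Near supports.} On $(I\cup J)^2$, we split $Q-uu^\top$ into four parts.
\begin{itemize}
\item The part on $I\times I$ has norm at most $2\delta\le1/8$.
\item The other entries that belong to $E$ lie in $J^2$ or in $(I\triangle J)^2$. Applying (D.2) to these two sets bounds their norm by $2\delta\le1/8$.
\item All remaining entries are at most $\frac{11}8\tu/k$. Those in $(J\setminus I)^2$ have norm at most $\frac{11}8\tu y<0.26$.
\item Those in $(J\setminus I)\times I$ number at most $\eps k$ per row, by (D.1). With their transposes, they have norm at most $\frac{11}8\tu\sqrt{y\eps}<0.15$.
\end{itemize}
So Lemma~\ref{le:near} applies with $\theta=2/3$. By (D.1) we can take $\zeta=\delta\sqrt{\tu}$, and $\zeta^2\le\tl/256$. For $\sigma=1$, the left side of \eqref{near} is $(\tl/3-3\zeta^2)y$, which is positive unless $J=I$. Hence $J=I$, and the last statement of the lemma gives (L). Proposition~\ref{pr:cert} concludes. \qed

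\subsection{Proof of Theorems~\ref{th:sizes} and~\ref{th:noise}}

For Theorem~\ref{th:sizes}, put $\lambda=0$ and $\beta'=(\beta+\tl)/2$. For Theorem~\ref{th:noise}, put $\beta'=\tl/(2\tu^2)$. Let $P^i=u^i{u^i}^\top-Z^i$ be given by Lemma~\ref{le:temp}, with $Z^i=0$ in the second case. Set $A=A_0+\tu+1$, $\eps=\eps_0$ and $\rho_*=w_{\kb}/\kb$. Since $w_j/j$ decreases, $j\rho_*\le w_j$ for $j\le\kb$, and $j\rho_i\le w_j$ for $j\le k_i$.

Constants in $O(\cdot)$ depend only on $(\beta,\tl,\tu)$. We write $o(1)$ for quantities that tend to zero with $\eps$, uniformly over all models with these three parameters. We take $\eps$ small enough.

\emph{Construction.} Let $z=(z^i_a)_{i\in[r],\,a\in I_i}$ range over the cube $\|z\|_\infty\le1/4$. Put $\eta_i=\lambda\omega_i/s_i\le\eps$ and $f^i_a=1/2+z^i_a$. Define $v^i$ and $R^i$, supported on $I_i$ and $I_i\times I_i$, by
\[
v^i_a=u^i_a(1-\eta_if^i_a),\qquad R^i_{ab}=\omega_i\big[P^i_{ab}+u^i_au^i_b\,(z^i_a+z^i_b-\eta_if^i_af^i_b)\big].
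\]
Then $\|R^i\|_\infty\le(A-1)\rho_i<\gamma$. Expanding the product shows that
\begin{equation}\label{resid}
s_i\big(u^i{u^i}^\top-v^i{v^i}^\top\big)=\lambda R^i .
\end{equation}
Let $\psi$ clip each entry to $[-\gamma,\gamma]$, and put
\[
Q=\psi\Big(\frac{S^*+N}{\lambda}+\sum_iR^i\Big).
\]
For $\lambda=0$, this means $Q=\gamma\sign(S^*)$ on $E$ and $Q=\psi(\sum_iR^i)$ elsewhere. In both cases $Q$ is continuous in $z$, and for all $a,b,i$,
\begin{equation}\label{dom}
|Q_{ab}|\le2AW_{ab}+\eps\rho_*,\qquad|Q_{ab}-R^i_{ab}|\le2AW^{(i)}_{ab}+\eps\rho_* .
\end{equation}
Indeed, if the weight on the right equals $1/k$, the left side is at most $2\gamma$. Otherwise $(a,b)\notin E$, and we use that $\psi$ is $1$-Lipschitz and fixes $0$ and $R^i_{ab}$. With (D.1), this gives
\begin{equation}\label{rows}
\sum_{b\in I_i}|Q_{ab}-R^i_{ab}|=O(\eps\omega_i)\qquad\text{for all }a\in[p].
\end{equation}

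Write $\bar z^i=\sum_b(u^i_b)^2z^i_b$. Since $P^iu^i=u^i$, we have $(R^iv^i)_a=\omega_iu^i_a(1+z^i_a+\bar z^i+O(\eps))$ for $a\in I_i$. By \eqref{rows},
\[
\frac{(Qv^i-\omega_iv^i)_a}{\omega_iu^i_a}=z^i_a+\bar z^i+g^i_a(z),\qquad a\in I_i,
\]
where $g$ is continuous and $\|g\|_\infty=O(\eps)$ on the cube. Define $\bar g^i$ in the same way as $\bar z^i$. The map $z\mapsto(\bar g^i/2-g^i_a)_{i,a}$ sends the cube into itself, so it has a fixed point by Brouwer's theorem. We fix this $z$. It satisfies $\|z\|_\infty=O(\eps)$ and $z^i_a+\bar z^i=-g^i_a$. With $\hat u^i=v^i/\|v^i\|$, we obtain
\begin{equation}\label{eig}
(Q\hat u^i)_{I_i}=\omega_i\hat u^i,\qquad\hat u^i_a=(1+O(\eps))\,u^i_a,\qquad\|R^i-\omega_iP^i\|_\infty=O(\eps\rho_i).
\end{equation}
We now prove (L) and (T) for the vectors $\hat u^i$.

\emph{Far supports.} Let $|J|=j\le\kb$ and take the sets $J_i$ of (D.2). By \eqref{dom}, $Q_{JJ}$ is within $O(\eps w_j)$, in operator norm, of the block diagonal matrix with blocks $R^i_{J_iJ_i}$. Since $\rho_i|J_i|\le w_j$, Lemma~\ref{le:temp} and \eqref{eig} give
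\[
\lmax(Q_{JJ})\le\max_i\,\omega_i\big(|J\cap I_i|/k_i\big)^{\beta'}+O(\eps w_j).
\]
Suppose that $\lmax(Q_{JJ})\ge w_j$. Let $I=I_i$ attain the maximum, and define $y,y'$ as in Lemma~\ref{le:near}. Then
\[
(1-y)^{\beta'}\ge(1-O(\eps))\,(1-y+y')^\beta .
\]
As $\beta'>\beta$, this forces $y=O(\eps)$. If $\beta>0$, it also forces $y'=O(\eps)$. If $\beta=0$, we have $y'\le y$ because $j\le k=k_i$.

\emph{Near supports.} Let $T=I\cup J$ and $T'=J\setminus I$. We claim that
\begin{equation}\label{WT}
\|W^{(i)}_{TT}\|_\op=o(1)\,\omega_i .
\end{equation}
By (D.1), the part on $I\times I$ has norm at most $\eps\omega_i$. The part on $T'\times I$ has row sums at most $\eps\omega_i$, so at most $|T'|$ of its columns have a sum exceeding $\eps\omega_i$. Let $U$ be the union of $T'$ and these columns. The other columns, with their transposes, have norm at most $\eps\omega_i$. All remaining entries lie in $U\times U$, and $|U|\le2y'k_i\le\kb$. If $\beta=0$, then $\|W_{UU}\|_\op\le|U|/k\le2y'$. If $\beta>0$, we apply (D.2) to $U$:
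\[
\|W_{UU}\|_\op\le\eps w_{|U|}+\max_l\rho_l|U_l|\le2w_{|U|}\le2(2y')^\beta\omega_i .
\]
This proves \eqref{WT}.

By \eqref{dom}, \eqref{eig} and \eqref{WT}, the matrix $Q_{TT}/\omega_i$ is within $o(1)$ of $\hat u^i\hat u^{i\top}-Z^i$ in operator norm. Since $Z^i\succeq0$, Lemma~\ref{le:near} applies to $Q/\omega_i$ and $\hat u^i$ with $\theta=o(1)$ and $\tau=\tl-o(1)$. By \eqref{rows}, $\zeta=o(1)$. We take
\[
\sigma=w_j/\omega_i=(1-y+y')^\beta=1+(\beta+o(1))(y'-y).
\]
The left side of \eqref{near} is then
\[
(\tl-\beta+o(1))\,y+(\beta+o(1))\,y' .
\]
This is positive unless $y=y'=0$; for $\beta=0$, recall that $y'\le y$. Hence $J=I$, and the last statement of Lemma~\ref{le:near} gives (L).

\emph{Independence.} Suppose that $\sum_lc_l\omega_l\hat u^l\hat u^{l\top}$ vanishes on $F$. Choose $i$ with $|c_i|$ maximal, and $a\in I_i$. By (D.1), some $b\in I_i$ has $W^{(i)}_{ab}\le\eps\rho_i<1/k$. By \eqref{dom}, $|Q_{ab}|\le(A-1+O(\eps))\rho_i<\gamma$, so $(a,b)\in F$. At this entry, term $i$ has absolute value at least $(\tl-O(\eps))|c_i|\rho_i$, and the other terms add up to $O(\eps)|c_i|\rho_i$. Thus $c=0$, which is (T).

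\emph{Conclusion.} If $\lambda=0$, then $\hat u^i=u^i$ and (S) holds. Proposition~\ref{pr:cert} proves Theorem~\ref{th:sizes}.

If $\lambda>0$, put $\hat L^i=s_iv^i{v^i}^\top$, $\hat L=\sum_i\hat L^i$ and $\hat S=\hat M-\hat L-\lambda Q$. By \eqref{resid}, $Q=\psi((\hat M-\hat L)/\lambda)$, so (S) holds for $\hat S$. By (S) and (L), the objective of \eqref{pbn} is at least
\[
\frac1{2\lambda}\|\hat M-X\|_F^2+\langle Q,X\rangle,\qquad X=S+L,
\]
with equality at $(\hat S,\hat L)$. This lower bound has the unique minimizer $X=\hat M-\lambda Q=\hat S+\hat L$. The solutions of \eqref{pbn} are therefore those of \eqref{pb} with input $\hat S+\hat L$, and Proposition~\ref{pr:cert} gives uniqueness. The error bounds follow from \eqref{resid} and from $\hat S-S^*=N+\lambda\sum_iR^i-\lambda Q$. \qed

\section{Examples and limits}\label{s:ex}

\subsection{Graphs of small local density}

\begin{proposition}[hierarchies]\label{pr:tree}
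Let $\beta>0$, $0<\vartheta<1$ and $q=\vartheta^{\beta(1-\beta)}$. Suppose that any two blocks are disjoint or nested, and that $k_l\le\vartheta k_i$ whenever $I_l\subset I_i$ and $l\neq i$. If $S^*$ has degree $k_0$, the local density is at most $(k_0/k)^{1-\beta}+2q/(1-q)$, for every $\kb$.
\end{proposition}

For disjoint blocks we can let $\vartheta\to0$. Theorem~\ref{th:sizes} then allows arbitrary unknown sizes and a degree proportional to the smallest one.

\begin{proposition}[random overlaps]\label{pr:random}
Let $\log^6p\le\kb\le p/\log^5p$ and $\nu\le1$. Draw independently $r\le\nu p^2/\kb^2$ uniform blocks of prescribed sizes in $[k,\kb]$, and an Erd\H os--R\'enyi graph $G$ with edge probability $\nu$. With probability $1-O(1/p)$, for every $S^*$ with at most $k_0$ nonzeros per row outside $G$, the local density is at most $\eps_1^{1-\beta}$, where
\[
\eps_1=\frac{k_0}k+C\,\frac{\kb}k\sqrt{\nu+\frac1{\log p}}
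\]
and $C$ is an absolute constant.
\end{proposition}

\subsection{Optimality and computation}

\begin{proposition}\label{pr:limits}
\begin{enumerate}
\item[(a)] Let $\beta=0$ and $4\le k_0\le k$. For \emph{any} family of $r>p^2/(k(k_0-3))$ blocks, there are loadings $\pm k^{-1/2}$ and a matrix $S^*$ of degree $k_0$ for which exact recovery fails for every $\gamma$.
\item[(b)] Draw $r\ge Cp^2\log p/k^2$ independent uniform blocks of size $k\geq2$, with $C$ a large constant. With probability tending to one, some $M$ arises from a continuum of models with these blocks, diagonal $S^*$, $\tl=1/4$ and $\tu=4$.
\item[(c)] Let $\tl<\beta$ and let $k$ be large. For one block of size $k$ with some $u_a^2=\tl/k$, there is $S^*$ of degree $3$ for which exact recovery fails for every $\gamma$.
\item[(d)] For $\beta=0$ and infinitely many $k$, there is a model with $\tl=\tu=1$ and diagonal $S^*$ that satisfies (D.1) with $\eps=k^{-1/2}$ and whose blocks are not identifiable.
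\end{enumerate}
\end{proposition}

By (a), the number of hidden variables in Corollary~\ref{cor} is optimal for \eqref{pb} up to a constant, however the blocks are chosen. By (b), no method improves the corollary by more than a factor $O(\log p)$. Part (c) shows that the threshold of Theorem~\ref{th:sizes} is sharp, and (d) shows that (D.2) cannot be omitted.

The polar of $\Omega$ is a sparse eigenvalue, which is NP-hard to compute in general. Under our hypotheses, few supports need to be considered.

\begin{proposition}\label{pr:alg}
In the setting of Theorem~\ref{th:equal}, suppose that (D.1) holds with a parameter $\eps'\in(0,1/16]$, and let $t>2\log p/\log(1/(4\eps'))$ be an integer. Then \eqref{pb} can be solved through a semidefinite program built from $M$ in time $p^{t+O(1)}$.
\end{proposition}

For the smallest such $t$, this is always quasi-polynomial, and it is polynomial when $\eps'\le p^{-c}$ for a constant $c>0$.

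\section{Conclusion}

The formulation of \cite{VO} identifies the complete graph well beyond disjoint blocks. It tolerates an optimal number of overlapping hidden variables, nested blocks of unknown sizes, and noise proportional to the signal. Our condition does not cover two blocks of similar size that share a large fraction of their vertices. We also leave open whether polynomial time suffices at constant local density, and whether Theorem~\ref{th:noise} extends to the score matching loss used in \cite{VO}.

\begin{thebibliography}{99}\small
\bibitem{AHJK} A. Anandkumar, D. Hsu, A. Javanmard, S. Kakade. Learning topic models and latent Bayesian networks under expansion constraints. arXiv:1209.5350, 2012.
\bibitem{AGSS} S. Arora, R. Ge, S. Sachdeva, G. Schoenebeck. Finding overlapping communities in social networks: toward a rigorous approach. \emph{EC}, 2012.
\bibitem{BBBCT} M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, S.-H. Teng. Finding endogenously formed communities. \emph{SODA}, 2013.
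\bibitem{BCPT} E. Boman, D. Chen, O. Parekh, S. Toledo. On factor width and symmetric H-matrices. \emph{Linear Algebra Appl.} 405, 2005.
\bibitem{BCN} A. Brouwer, A. Cohen, A. Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.
\bibitem{CF} E. Cand\`es, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. \emph{Comm. Pure Appl. Math.} 67, 2014.
\bibitem{CPW} V. Chandrasekaran, P. Parrilo, A. Willsky. Latent variable graphical model selection via convex optimization. \emph{Ann. Statist.} 40, 2012.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. Parrilo, A. Willsky. Rank-sparsity incoherence for matrix decomposition. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{GRS} A. G\"obel, J. Ruff, L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376, 2025.
\bibitem{HKZ} D. Hsu, S. Kakade, T. Zhang. Robust matrix decomposition with sparse corruptions. \emph{IEEE Trans. Inform. Theory} 57, 2011. arXiv:1011.1518.
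\bibitem{JMP} N. Johnston, S. Moein, S. Plosker. The factor width rank of a matrix. arXiv:2405.11556, 2024.
\bibitem{Mu} R. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\bibitem{RWRY} P. Ravikumar, M. Wainwright, G. Raskutti, B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{ROV} E. Richard, G. Obozinski, J.-P. Vert. Tight convex relaxations for sparse matrix factorization. \emph{NIPS}, 2014.
\bibitem{SKPD} N. Sturma, M. Kranzlmueller, I. Portakal, M. Drton. Matching criterion for identifiability in sparse factor analysis. arXiv:2502.02986, 2025.
\bibitem{VO} M. Vinyes, G. Obozinski. Learning the effect of latent variables in Gaussian graphical models with unobserved variables. arXiv:1807.07754, 2018.
\end{thebibliography}

\appendix
\section{Supplementary material}

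\subsection*{Proof of Proposition~\ref{pr:cert}}
If $M=S+\sum_lx_lx_l^\top$ with $1\le\|x_l\|_0\le\kb$, then (S) and (L) give
\[
\gamma\|S\|_1+\sum_lw_{\|x_l\|_0}\|x_l\|^2\ge\langle Q,M\rangle .
\]
The true decomposition attains equality. In any case of equality, $S$ vanishes on $F$ and each $x_l$ is a multiple of some $u^i$. Then $L=\sum_is_i'u^i{u^i}^\top$ agrees with $L^*$ on $F$, and (T) gives $s'=s$. \qed

\subsection*{Proof of Lemma~\ref{le:near}}
Let $x\ne0$ be supported in $J$. Write $x=cu+h$ with $h\perp u$, and put $t=\|h_{J\setminus I}\|$. Since $h^\top Qu=h^\top(Qu-u)$, we have $|h^\top Qu|\le t\zeta\sqrt{y'}$. Thus
\[
\sigma\|x\|^2-x^\top Qx\ge(\sigma-1)c^2+(\sigma-\theta)\|h\|^2-2|c|\,t\,\zeta\sqrt{y'} .
\]
This is positive if $c=0$. Otherwise, $h=-cu$ on $I\setminus J$, so $\|h\|^2\ge t^2+c^2\tau y$. Minimizing over $t$ leaves $c^2$ times the left side of \eqref{near}. Finally, for $x$ supported in $I$ we have $x^\top Qx\le c^2+\theta\|h\|^2$, which gives the last statement. \qed

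\subsection*{Proof of Lemma~\ref{le:temp}}
Let $\xi=|J|/\kappa$. For any $Z\succeq0$,
\begin{equation}\label{triv}
\lmax(P_{JJ})\le\|u_J\|^2\le\min\big(\tu\xi,\ 1-\tl(1-\xi)\big).
\end{equation}
Suppose first that $\beta'\le\tl/(2\tu^2)$. If $\xi\le\tu^{-2}$, then $\tu\xi\le\xi^{1/2}\le\xi^{\beta'}$. Otherwise $\xi^{\beta'}\ge1-\beta'\log(1/\xi)\ge1-\beta'\tu^2(1-\xi)\geq 1-\tl(1-\xi)$. So $Z=0$ works.

In general, since $\beta'<\tl\le1$, there is $\delta_0>0$ such that \eqref{triv} is at most $\xi^{\beta'}$ for $\xi\notin[\delta_0,1-\delta_0]$. Choose $\delta\in(0,1]$ such that $(1+\delta)^3(\xi+\delta)^{\tl}\le\xi^{\beta'}$ on that interval. Partition $I$ into nonempty classes $C_1,\dots,C_m$, on each of which $u_a^2$ varies by a factor at most $1+\delta$, with $m$ bounded in terms of $\delta$ and $\tu/\tl$. Put
\[
\mu_l=\|u_{C_l}\|^2,\qquad z_l=u_{C_l}-\mu_lu,\qquad Z=\frac{8m}{\delta^3}\sum_lz_lz_l^\top .
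\]
Then $z_l\perp u$ and $|z_l|\le|u|$ entrywise. This gives $Zu=0$ and the bound on $\|P\|_\infty$.

Let $\xi_l=|J\cap C_l|/|C_l|$, $t_l=(1+\delta)/(\xi_l+\delta)\in[1,2/\delta]$, and $\phi=\sum_l\mu_lt_l\ge1$. Using $\mu_l\ge\tl|C_l|/\kappa$, then Jensen's inequality, then Bernoulli's inequality, we get
\[
\phi\ge1+\tl\sum_l\frac{|C_l|}\kappa(t_l-1)\ge1+\tl\Big(\frac{1+\delta}{\xi+\delta}-1\Big)\ge(\xi+\delta)^{-\tl}.
\]
Now $\phi u=g-\sum_lt_lz_l$, where $g=\sum_lt_lu_{C_l}$ satisfies
\[
\|g_J\|^2\le(1+\delta)\sum_lt_l^2\xi_l\mu_l\le(1+\delta)^2\phi .
\]
Let $x$ be a unit vector supported in $J$. The inequality $(a+b)^2\le(1+\delta)a^2+(2/\delta)b^2$ and Cauchy--Schwarz give
\[
\phi^2\langle u,x\rangle^2\le(1+\delta)^3\phi+x^\top Zx .
\]
Since $\phi\ge1$, it follows that $x^\top Px\le(1+\delta)^3/\phi\le(1+\delta)^3(\xi+\delta)^{\tl}$. This covers the remaining values of $\xi$. \qed

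\section{Proofs for the examples and limits}

\subsection*{Proof of Proposition~\ref{pr:tree}}
Let $|J|=j$. Call block $i$ central if $j\vartheta^{1-\beta}<k_i\le j\vartheta^{-\beta}$. Two central blocks cannot be nested, so they are disjoint. Take $J_i=J\cap I_i$ for these blocks and $J_i=\emptyset$ for the others. Central blocks then contribute nothing to $W^J$.

The blocks through a vertex $a$ form a chain with geometrically growing sizes. In the sum of row $a$ over $J$, the small noncentral blocks contribute at most $\sum\omega_i\le w_jq/(1-\vartheta^\beta)$. The large ones contribute at most $\sum j\rho_i\le w_jq/(1-\vartheta^{1-\beta})$. The set $E$ contributes at most $\min(j,k_0)/k\le w_j(k_0/k)^{1-\beta}$. This proves (D.2). For $J=I_i$, block $i$ is the only central block that meets $J$, so the same row sums prove (D.1). \qed

\subsection*{Proof of Proposition~\ref{pr:random}}
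We may assume that $p$ is large. We use Chernoff's bound in the following form: a sum of independent variables in $[0,B]$ with mean at most $m$ exceeds $2m+Bt$ with probability at most $e^{-t}$.

Put $\ell=\log p$ and $\mu=\kb^2/p$. For a fixed set $J$ with $|J|\le\kb$, the variable $X_i=|I_i\cap J|$ satisfies $\mathbb E\binom{X_i}x\le\mu^x/x!$. Hence $\mathbb P(X_i=x)\le(e\mu/x)^x$ and $\mathbb Ee^{X_i}\le e^{2\mu}$. Since $r\le p^2$, with probability at least $1-1/p$ any two blocks share at most $d:=2\mu+5\ell\le7\kb/\ell^5$ vertices.

\emph{Rows.} Fix $i$ and $a$, and condition on $I_i$. For $l\ne i$, consider $1_{a\in I_l}\,|I_l\cap I_i\setminus\{a\}|$, truncated at $d$. These variables are independent, and their sum has mean at most $r\kb(\kb/p)^2\le\nu\kb$. The number of $G$-neighbors of $a$ in $I_i$ also has mean at most $\nu\kb$. Take $t=4\ell$ and a union bound over $(i,a)$. With probability $1-O(1/p)$, each row of each $W^{(i)}$ then has at most $k_0+1+4\nu\kb+8d\ell\le\eps_1k$ nonzeros in $I_i$.

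\emph{Small sets.} Call block $i$ heavy for $J$ if $X_i>B:=\kb/\ell^2$, and light otherwise. Blocks with $X_i\le15\mu$ cover at most $225r\mu^2\le225\nu\kb^2$ pairs of $J\times J$. For the other light blocks, let $V_i=X_i(X_i-1)1_{15\mu<X_i\le B}$. Since $V_i/B\le X_i$ and $e^2/15<1/2$,
\[
\mathbb Ee^{V_i/B}-1\le\frac1B\sum_{x\ge2,\ x>15\mu}x^2\Big(\frac{e^2\mu}x\Big)^x\le\frac{2e^4\mu^2}B .
\]
Thus $\sum_iV_i\le2e^4\nu\kb^2+2B\kb\ell$, except with probability $p^{-2\kb}$. With the same exceptional probability, $G$ has at most $\nu\kb^2+2\kb\ell$ edges in $J$. There are at most $p^{\kb}$ sets $J$, so both bounds hold for all of them with probability $1-O(1/p)$.

Any $h$ heavy blocks satisfy $hB-h^2d/2\le\kb$. This fails for $h=\lceil2\ell^2\rceil$, so there are fewer heavy blocks than that. Consequently $O(\ell^4d)=O(\kb/\ell)$ vertices lie in two heavy blocks. For heavy $i$, let $J_i$ be $J\cap I_i$ without these vertices, and put $J_i=\emptyset$ otherwise. A nonzero entry of $W^J$ outside $E\setminus G$ is diagonal, or belongs to $G$, or is covered by a light block, or involves one of the removed vertices. There are $O((\nu+1/\ell)\kb^2)$ such entries, each at most $1/k$. Bounding them in Frobenius norm, and the entries in $E\setminus G$ by row sums, gives $\|W^J\|_\op\le\eps_1$.

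Trivially $\|W^J\|_\op\le|J|/k$, and $\min(\eps_1,|J|/k)\le\eps_1^{1-\beta}w_{|J|}$. This is (D.2). In the same way, the sums in (D.1) are at most $\min(\eps_1,k_i/k)\le\eps_1^{1-\beta}\omega_i$. \qed

\subsection*{Proof of Proposition~\ref{pr:limits}}
For (a) and (c), let the off-diagonal entries of $S^*$ be positive on a set $D$ of size $k_0\ge3$ and zero elsewhere. The diagonal is arbitrary. For small $t>0$, moving $t1_D1_D^\top$ from $S$ to $L$ costs at most $tk_0w_{k_0}$ and saves at least $\gamma tk_0(k_0-2)$. So exact recovery requires
\begin{equation}\label{gub}
\gamma\le w_{k_0}/(k_0-2).
\end{equation}

(a) Some vertex $a$ lies in $\Delta\ge rk/p$ blocks. Give them positive loadings at $a$. At each $b\ne a$, alternate the signs among the blocks that contain both $a$ and $b$. Then $z=\sum_{i:\,a\in I_i}u^i$ has $z_a=\Delta/\sqrt k$ and $|z_b|\le1/\sqrt k$. For these blocks, replace $\sqrt{s_i}\,u^i$ by $\sqrt{s_i}\,u^i-te_a/\sqrt{s_i}$. This changes $L$ by $-t(ze_a^\top+e_az^\top)+O(t^2)$, and changes the objective by at most
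\[
\frac{2t}{\sqrt k}\big(\gamma(\Delta+p)-\Delta\big)+O(t^2).
\]
Optimality and \eqref{gub} force $(k_0-3)\Delta\le p$, contrary to the assumption on $r$.

(b) Fix $a$. The number of blocks that contain $a$ and a given $b$ is binomial, with mean at least $(C/2)\log p$. With probability tending to one, it is at least two for every $b$. For the $\Delta$ blocks through $a$, choose vectors $v^i$ with support $I_i$ and $v^i_a=1$. At each $b\ne a$, use the patterns $(1,-1)$ and $(1,1,-2)$ to make $\sum_iv^i_b=0$. Let the $v^i{v^i}^\top$ be the corresponding terms of $L^*$, and give the other blocks constant loadings. Replacing each $v^i$ by $v^i+te_a$ changes $L^*$ by $(2t+t^2)\Delta\,e_ae_a^\top$, which the diagonal of $S^*$ absorbs. Assumption~\ref{as} holds with strict inequalities at $t=0$, hence for all small $t$.

(c) Let $u'=u-u_ae_a$ and $v=u'+u_ae_a/(1-t)$. Then
\[
uu^\top=(1-t)\,vv^\top+t\,u'u'^\top-\frac t{1-t}\,u_a^2\,e_ae_a^\top .
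\]
Assign the last term to $S$. The derivative of the cost at $t=0$ is at most $s_1$ times
\[
(1+\gamma)u_a^2-(1-w_{k-1})(1-u_a^2)\le\frac1k\Big[(1+\gamma)\tl-\beta\Big(1-\frac{\tl}k\Big)\Big].
\]
By \eqref{gub}, $\gamma\le(3/k)^\beta$, so this is negative for large $k$.

(d) We use the two families of maximal cliques of the bilinear forms graph \cite{BCN}. The vertices are the $2\times2$ matrices over $\mathbb F_q$. For each of the $q+1$ lines $\ell$ through the origin of $\mathbb F_q^2$, let $V_\ell$ be the space of matrices with both columns in $\ell$. The blocks are the cosets of these spaces, so $k=q^2$. Two blocks share at most one vertex, and each vertex lies in one coset of each $V_\ell$. Hence (D.1) holds with $\eps=q/k$. The entry $(a,b)$ of $L^*=\sum_i1_{I_i}1_{I_i}^\top$ is $q+1$, $1$ or $0$ according to whether $a-b$ has rank $0$, $1$ or $2$. Transposing the vertices therefore preserves $L^*$, while it changes the family of blocks. \qed

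\subsection*{Proof of Proposition~\ref{pr:alg}}
Fix $i$ and $a\in[p]$. By (D.1), for all but a fraction $\eps'$ of the $b\in I_i$, we have $M_{ab}\ne0$ if and only if $a\in I_i$. Draw $b_1,\dots,b_t$ independently and uniformly from $I_i$. At least half of them are exceptional for $a$ with probability at most $(4\eps')^{t/2}<1/p$. So for some choice,
\[
I_i=\{a:\ M_{ab_l}\ne0\text{ for more than half of the indices }l\}.
\]
List all sets of size $k$ that arise in this way from the $p^t$ tuples of vertices. Restrict $L$ in \eqref{pb} to sums of positive semidefinite matrices, each supported on a listed set, with the trace as cost. This is a semidefinite program, and the true decomposition is feasible for it. By Theorem~\ref{th:equal}, it is the only optimum. \qed

\end{document}
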